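# The Asymptotic Minimax Law of Sensing Quality for UAV-assisted Federated Edge Learning in Gaussian Clutter

Claude

*Autonomous unpublished manuscript*

**Abstract**—In unmanned aerial vehicle (UAV)-assisted federated edge learning (FEEL), a UAV far from its target collects data that are noisier than those on which the model will be used. Existing designs guard against this with an empirical threshold on sensing quality. We derive the threshold in the worst case over energy-limited echo distributions. We assume that a UAV's position sets known Gaussian noise levels in a fixed number of bands, and that the objective is smooth and strongly convex with bounded data gradients. The quality of a position is then captured by one number $\Delta$, a one-sided log-spectral distance from the reference noise. Let a UAV sense $n\to\infty$ samples over sufficiently many rounds, with $\ln n=o(D)$, where $D$ is the smallest effective dimension of a band. We prove that its data pass from fully usable to worthless at $\Delta\sim(2/\pi)\sqrt{\ln n}$, and we find the exact convergence exponent below this threshold. For white noise and $\ln n=o(D^{1/6})$, we also resolve the transition: the minimax optimality gap of the fleet equals an explicit expression in Gaussian $Q$-functions, up to $o(1)$. These limits are attained by a one-pass scheme that adds noise to the samples and gives their gradients signed weights. No scheme does better, even with all the raw data at the server.

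**Index Terms**—Federated edge learning, UAV deployment, sensing quality, minimax optimality gap, spectral factorization, wiretap coding.

## I. Introduction

### A. Motivations

In UAV-assisted FEEL, each UAV senses a target, computes gradients from the echoes, and uploads them to a server. Moving toward the server shortens the upload but degrades the data. Tang *et al.* [1] formulated this tradeoff and hypothesized that data quality is satisfactory above a threshold elevation angle. They set the threshold at $70^\circ$, where the peak signal-to-noise ratio (PSNR) of their simulated spectrograms reaches 30 dB, and minimized the training time subject to it.

This threshold decides where a UAV may fly, but it has not been derived from the learning problem. *First, image fidelity need not measure training value.* PSNR averages over all bins, whereas a label may depend on the few that clutter degrades. *Second, quality and quantity interact.* The convergence bound in [1] assumes unbiased gradients at every admissible position, so it cannot tell how much additional sensing makes up for a worse position. *Third, a threshold requires a converse.* Poor performance of one algorithm does not show that the data are insufficient.

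### B. Contributions

We ask three questions: 1) Which function of the position measures sensing quality? 2) How does it limit the optimality gap? 3) How much training does a loss of quality cost? We answer them asymptotically and in the worst case over echo distributions, for Gaussian noise of known level in a fixed number of bands. The precise conditions are Assumptions 1–3.

- **A measure of sensing quality:** We define the quality deficit $\Delta$ of a position. If $n\to\infty$ and $\ln n=o(D)$, then $n$ samples can compensate for a deficit of $(2/\pi+o(1))\sqrt{\ln n}$ and no more. Improving one band does not offset degrading another.

- **The minimax optimality gap:** For smooth, strongly convex objectives with bounded data gradients, Theorem 1 gives the exact convergence exponent for arbitrary deficits and unequal sensing probabilities. For white noise and $\ln n_k=o(D^{1/6})$, Theorem 2 gives the gap of $K$ UAVs as
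$$\frac1{2\mu}\Big(\frac1K\sum_k\sigma_kQ\big(\tfrac2\pi\sqrt{\ln n_k}-\Delta_k\big)\Big)^2+o(1),$$
where $\mu$ is the strong convexity constant and $\sigma_k$ bounds the data gradient of UAV $k$.

- **The minimum number of rounds:** Suppose that batch sizes are bounded, sensing probabilities are bounded away from zero, and the largest deficit satisfies $1\ll\Delta_{\max}\ll\sqrt D$. Then reaching a small fixed gap takes $\exp((\pi^2/4+o(1))\Delta_{\max}^2)$ rounds.

Section II reviews earlier work and Section III gives the model. Section IV treats one UAV, Section V treats the fleet, and Section VI derives the consequences for training time. Section VII concludes, and the appendices contain the main proofs.

## II. Related Works

Sensing quality usually enters FEEL as a constraint. Liu *et al.* [2] identified a sensing power above which sample quality saturates, and [1] obtained the analogous elevation angle. Recent designs also prescribe a minimum sensing power [3] or a common sensing probability [4]. Karbalayghareh *et al.* [5] brought sensing noise into the convergence analysis, where it produces a floor on the gradient norm. We instead determine what the best scheme can achieve.

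Learning from noisy features is a classical statistical problem. Fan [6] found optimal deconvolution rates, and Carroll *et al.* [7] studied prediction when training and future covariates have different errors. Both works concern fixed dimension. Daras *et al.* [8] quantified the value of noisy samples for finite Gaussian mixtures. Our scheme uses the idea of Cook and Stefanski [9] of adding further noise and extrapolating backward. Matching a linear estimator with a two-point lower bound follows Donoho and Liu [10], and complex analysis was used for this purpose in [11]. Our extrapolation weights come from the spectral factorization used in linear prediction [12].

Our converse is a wiretap code [13] in which the deployed model is the receiver and the learner is the eavesdropper. It uses information-density threshold arguments from [14], [15]. Bounding the leakage by the eavesdropper's chance of decoding is not enough to obtain our constant. We therefore dither the codewords so that even a successful decoder learns almost nothing about the label.

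*To our knowledge, the constant $2/\pi$, the exponent in Theorem 1, and the transition law in Theorem 2 have not previously been published for this learning problem.*

## III. System Model

### A. UAV-target Sensing Model

There are $K$ UAVs and one server. A noise-free echo is a vector $X=(X_1,\dots,X_B)$, where $X_b\in\mathbb R^{d_b}$ collects the coordinates in the $b$-th range-Doppler band. Its label $Y$ lies in a finite set. The target of UAV $k$ produces independent pairs $(X,Y)$ from an unknown law $\mathcal P_k$, restricted only by
$$\|X_b\|^2\le E_b\quad\text{almost surely},\qquad E_b\in(0,\infty].\tag{1}$$

The trained model will be applied to *reference observations* $X+Z$, with $Z\sim\mathcal N(0,I)$ independent of $(X,Y)$. After compensating for path loss, UAV $k$ instead observes $Y$ and
$$\tilde X_b=X_b+\sqrt{\rho_{k,b}}\,Z_b,\qquad b=1,\dots,B.\tag{2}$$
Its position determines the known noise ratios $\rho_{k,b}>0$, but does not change $\mathcal P_k$.

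For example, in [1] the altitude is constant and the echo amplitude decays as the inverse square of the distance. With white noise ($B=1$), elevation angle $\theta_k$, and reference angle $\theta_{\rm ref}$, this gives
$$\rho_{k,1}=(\sin\theta_{\rm ref}/\sin\theta_k)^4.\tag{3}$$

As in [1], sensing can be blocked. In each of $N$ rounds, UAV $k$ obtains $\delta_k$ samples with probability $q_k$, and none otherwise. These events are independent of each other and of the data. The expected sample size is $n_k=Nq_k\delta_k$. No other data are available.

### B. Learning Model

The objective is
$$F(\mathbf w)=R(\mathbf w)+\frac1K\sum_{k=1}^K\mathbb E_{\mathcal P_k}\big[\ell_k(\mathbf w;X+Z,Y)\big],\tag{4}$$
where the regularizer $R$ and the losses $\ell_k$ are known. Preprocessing, such as forming a spectrogram, is part of $\ell_k$. A *scheme* is any randomized rule that computes a model $\hat{\mathbf w}$ from these functions, the system parameters, and all sensed samples.

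## IV. Sensing Analysis

We first consider one UAV and omit the index $k$. Define the effective dimensions and the *quality deficit* by
$$D_b=\Big(\frac1{d_b}+\frac2{E_b}\Big)^{-1},\qquad D=\min_bD_b,\qquad \Delta^2=\sum_{b}\frac{D_b}2(\ln\rho_b)_+^2,\tag{5}$$
where $x_+=\max\{x,0\}$. Two quantities describe the value of $n$ samples.

The first measures how well they can imitate reference observations. A *converter* is a random tuple $(V,(a_b,v_b)_{b\le B})$, independent of the data, with $V$ bounded and $v_b\ge0$. It replaces $\tilde X_b$ by $X'_b=a_b\tilde X_b+\sqrt{v_b}Z'_b$, using fresh standard Gaussian noise, and gives the result the weight $V$. The weight may be negative. The *bias* of a converter is the supremum of
$$\big|\mathbb E[Vg(X')\mid X=x]-\mathbb Eg(x+Z)\big|$$
over all $x$ satisfying (1) and all $|g|\le1$. Put
$$\mathcal E^+=\inf_{\text{converters}}\Big\{\text{bias}+\|V\|_\infty\frac{\ln n}{\sqrt n}\Big\}.\tag{6}$$

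The second measures how predictable a label can be at reference quality while remaining hidden in the sensed data:
$$\mathcal E^-=\sup\Big\{\mathbb E\big|\mathbb E[Y\mid X+Z]\big|\ :\ \mathbb E\big(\mathbb E[Y\mid\tilde X]\big)^2\le\frac1{n\ln n}\Big\}.\tag{7}$$
Here the supremum is over laws satisfying (1) with $Y\in\{\pm1\}$.

Let $Q$ be the standard Gaussian tail function, and define
$$\Lambda(p)=\frac12-\frac{(1+p^2)\arctan(1/p)-p}\pi,\qquad r(\lambda)=\sup_{p\ge0}\{\Lambda(p)-\lambda p\}.\tag{8}$$
We have $\Lambda(0)=0$ and $\Lambda(\infty)=1/2$. The derivative $\Lambda'(p)=\frac2\pi\int_0^1\frac{y^2}{p^2+y^2}dy$ decreases strictly from $2/\pi$ to $0$. Hence $r$ is continuous on $[0,\infty)$, decreases strictly from $r(0)=1/2$ to $r(2/\pi)=0$, and vanishes thereafter.

**Proposition 1.** *Fix $B$. Let the other parameters vary so that $n\to\infty$ and $\ln n=o(D)$. Write $\lambda=\Delta/\sqrt{\ln n}$ and $s=\frac2\pi\sqrt{\ln n}-\Delta$.*

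*(a) $\mathcal E^+\le n^{-r(\lambda)+o(1)}$ and $\mathcal E^-\ge n^{-r(\lambda)-o(1)}$.*

*(b) Always $\mathcal E^+\le1$. If $\liminf\lambda>2/\pi$, then $\mathcal E^-\to1$.*

*(c) If $\ln n=o(D^{1/6})$, then $\mathcal E^+\le Q(s)+o(1)$. If also $B=1$, then $\mathcal E^-\ge Q(s)-o(1)$.*

*Proof:* See Appendix A. ∎

**Remark 1. Origin of the constant.** The expectation of a bounded statistic, viewed as a function of the deficit, behaves like a bounded function smoothed by a unit Gaussian. Adding noise lets us measure this function to accuracy $n^{-1/2}$ at deficits above $\Delta$, and we need its value at $0$. This is a prediction problem with amplitude spectrum $\max\{e^{-y^2/2},n^{-1/2}\}$. The minimum-phase filter with that spectrum has group delay $(2/\pi)\sqrt{\ln n}$ at zero frequency. The delay is the prediction horizon.

**Remark 2. Total noise power does not measure quality.** Take two bands of equal dimension, with noise ratios $1+x$ and $1-x$. The total noise power equals that of the reference, but $\Delta=\sqrt{D_1/2}\,\ln(1+x)$ can be arbitrarily large.

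## V. Convergence Analysis

### A. Assumptions

**Assumption 1** (Smoothness and strong convexity). $F$ is $\mu$-strongly convex and $\nabla F$ is $L$-Lipschitz.

**Assumption 2** (Bounded data gradients). $R$ is differentiable with $\nabla R(0)=0$, and $\|\nabla_{\mathbf w}\ell_k\|\le\sigma_k$ everywhere.

**Assumption 3** (Asymptotic regime). The parameters $K,B,L,\mu$ and $\sigma_k>0$ are fixed. The others vary along a sequence such that, for every $k$,
$$n_k\to\infty,\qquad\ln n_k=o(D),\qquad Nq_k\ge(\ln n_k)^3.$$

Assumptions 1 and 2 hold, for example, for ridge-regularized softmax regression on bounded features. Assumption 2 implies the variance and heterogeneity bounds used in [1]. Unlike [1], we do not assume that gradients computed from sensed data are unbiased for (4).

The *minimax optimality gap* is
$$G^*=\inf_{\text{schemes}}\ \sup\ \mathbb E\big[F(\hat{\mathbf w})-\min F\big].\tag{9}$$
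The supremum is over all regularizers, losses, and laws satisfying (1) and Assumptions 1 and 2, in any model dimension.

### B. Theoretical Results

Let $\Delta_k$ be the deficit of UAV $k$. Put $\lambda_k=\Delta_k/\sqrt{\ln n_k}$ and $\bar\sigma=\frac1K\sum_k\sigma_k$.

**Theorem 1.** *Under Assumptions 1–3,*
$$G^*=\max_k\,n_k^{-2r(\lambda_k)+o(1)}.\tag{10}$$
*Moreover, for every fixed $\eta>0$,*
$$\frac1{2\mu}\Big(\frac1K\sum_{k:\,\lambda_k\ge2/\pi+\eta}\sigma_k\Big)^2-o(1)\ \le\ G^*\ \le\ \frac1{2\mu}\Big(\frac1K\sum_{k:\,\lambda_k\ge2/\pi-\eta}\sigma_k\Big)^2+o(1).\tag{11}$$

**Theorem 2.** *Under Assumptions 1–3, suppose that $B=1$ and $\ln n_k=o(D^{1/6})$ for every $k$. Then*
$$G^*=\frac1{2\mu}\bigg(\frac1K\sum_{k=1}^K\sigma_k\,Q\Big(\frac2\pi\sqrt{\ln n_k}-\Delta_k\Big)\bigg)^2+o(1).\tag{12}$$
*For $B>1$, the right-hand side remains an upper bound.*

*Proof of Theorems 1 and 2:* See Appendix B. ∎

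**Remark 3. Three regimes of sensing quality.** The usual rate $n^{-1+o(1)}$ holds exactly when $\Delta=o(\sqrt{\ln n})$. For larger deficits below the threshold, convergence is polynomial but slower. If all UAVs exceed the threshold by a constant factor, the gap tends to $\bar\sigma^2/(2\mu)$, which the model $\hat{\mathbf w}=0$ guarantees without any data.

**Remark 4. Unequal sensing probabilities carry no separate penalty.** In (10)–(12), $q_k$ appears only through $n_k$. Thus the equal-probability constraint of [1], [4] is not needed to attain these limits.

### C. Signed Noise Augmentation Scheme

The following scheme attains the upper bounds. Let $n_{\min}=\min_kn_k$. Use $N_0=\lceil(L/\mu)\ln n_{\min}\rceil$ stages of $\lfloor N/N_0\rfloor$ rounds each. Give UAV $k$ a converter within $1/n_k$ of the infimum (6); Appendix A constructs explicit converters that meet the bounds of Proposition 1. Starting from $\mathbf w=0$, each stage has three steps.

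1. **Sensing and conversion:** UAV $k$ applies an independent copy of its converter to each new sample.
2. **Local uploading:** It uploads the average $\mathbf g_k$ of $V\nabla\ell_k(\mathbf w;X',Y)$ over the stage. If it has fewer than $n_k/(4N_0)$ samples, it uploads zero.
3. **Global updating:** The server replaces $\mathbf w$ by $\mathbf w-\frac1L\big(\nabla R(\mathbf w)+\frac1K\sum_k\mathbf g_k\big)$.

Each sample is used once, and each UAV uploads only $N_0$ gradients.

## VI. Training Time Minimization

Let $N^*(G_0)$ be the least number of rounds for which $G^*\le G_0$, and let $\Delta_{\max}=\max_k\Delta_k$.

**Corollary 1.** *Fix $K,B,L,\mu,\sigma_k$, and $G_0$. Suppose that the $\delta_k$ are bounded, the $q_k$ are bounded away from zero, and $\Delta_{\max}\to\infty$.*

*(a) If $\Delta_{\max}=o(\sqrt D)$ and $0<G_0<\min_k\sigma_k^2/(2\mu K^2)$, then*
$$\ln N^*(G_0)=\Big(\frac{\pi^2}4+o(1)\Big)\Delta_{\max}^2.$$

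*(b) If $B=1$, all deficits equal $\Delta=o(D^{1/12})$, and $0<G_0<\bar\sigma^2/(2\mu)$, then*
$$\sqrt{\ln N^*(G_0)}=\frac\pi2\Big(\Delta+Q^{-1}\big(\sqrt{2\mu G_0}/\bar\sigma\big)\Big)+o(1).$$

*Proof:* The gap $G^*$ is nonincreasing in $N$, and $\sqrt{\ln n_k}=\sqrt{\ln N}+o(1)$. For (a), apply (11) with $\ln N\sim(1\pm\eta)\pi^2\Delta_{\max}^2/4$. For (b), apply (12) with $\sqrt{\ln N}$ at distance $\pm\eta$ from the stated value. Assumption 3 holds for these choices, and $\eta>0$ is arbitrarily small. ∎

In this regime, constant-factor gains in bandwidth or sensing probability cannot offset a proportional increase in $\Delta_{\max}$. Under the propagation law (3), the threshold $\lambda=2/\pi$ is the elevation angle $\theta^*$ given by
$$\sin\theta^*=\sin\theta_{\rm ref}\,\exp\Big(-\frac1\pi\sqrt{\frac{\ln n}{2D}}\Big).\tag{13}$$
The threshold hypothesized in [1] therefore exists in the minimax sense, and it depends only weakly on the sample size. For $\theta_{\rm ref}=90^\circ$ and $D=10^4$, formula (13) gives $82.9^\circ$ at $n=10^5$ and $81.6^\circ$ at $n=10^{10}$. These numbers evaluate an asymptotic formula and are not finite-sample guarantees.

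## VII. Conclusion

We determined the asymptotic worst-case tradeoff between the quality and quantity of sensed data in Gaussian clutter. The results give a quality measure, a sharp threshold, and the convergence exponent, together with the transition law for white noise.

The hard distributions are built from codebooks, so particular recognition tasks may tolerate much lower elevation angles. We have not treated a viewpoint that changes the noise-free echo, or sample sizes exponential in $D$. Whether (12) is an equality for several bands also remains open.

## Appendix A: Proof of Proposition 1

We state two lemmas, use them to prove the upper and lower bounds, and then prove the lemmas.

For a signed measure, $\|\cdot\|$ denotes the total variation norm, which is the $L^1$ norm for a density. Write $\hat\nu(y)=\int e^{-iyt}\nu(dt)$. Let $\varphi$ be the standard Gaussian density and $\delta_0$ the unit mass at zero. Constants $C$ may change between lines but do not vary along the sequence. Inequalities are asserted for all sufficiently late terms, and we pass to subsequences when convenient.

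### A. Two Key Lemmas

**Lemma 1.** *For $h\ge1$, put $t_*=2h/\pi$. There are finite signed measures $\kappa,\kappa^{-1}$ on $[0,\infty)$ and $\omega$ on $\mathbb R$ such that $\kappa*\kappa^{-1}=\delta_0$ and the following hold.*

*(i) For every $p\ge0$,*
$$\int e^{-pht}\kappa(dt)=e^{-h^2\Lambda(p)},\qquad\int e^{-pht}|\kappa|(dt)\le Ch^3e^{-h^2\Lambda(p)}.$$

*(ii) $\|\kappa^{-1}\|\le Ch^3e^{h^2/2}$, $\ \|\kappa^{-1}*\varphi\|\le Ch^4$, and $\|\omega*\varphi-\kappa\|\le Ch^4e^{-h^2/2}$.*

*(iii) For fixed $f\in C_c^\infty(\mathbb R)$, both $(\omega*f)(\cdot+t_*)$ and $(\kappa^{-1}*\varphi*f)(\cdot-t_*)$ converge to $f$ in $L^1$ as $h\to\infty$.*

The second lemma connects these one-dimensional filters to the sensing model. Suppose that $h\to\infty$ and $h^2=o(D)$, and set
$$\epsilon=\max\{(h/\sqrt D)^{1/5},h^{-2}\},\qquad W=h/\epsilon.$$
Then
$$\epsilon\to0,\qquad\epsilon\ge D^{-1/10},\qquad W/\sqrt D\le\epsilon^4,\qquad W\le h^3.\tag{14}$$
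If $h^2=o(D^{1/6})$, then also $\epsilon h\to0$. Call a quantity *negligible*, written $\mathrm{negl}$, if it is $O(e^{-ah^2})$ for every fixed $a$.

Take dimensions $\bar d_b$ and energies $\bar E_b$ whose effective dimensions satisfy $\bar D_b=(1+O(\epsilon))D_b$. Take $x_b\in\mathbb R^{\bar d_b}$ with $\|x_b\|^2=\bar E_b$, and a unit vector $\xi\in[0,1]^B$. Define
$$\alpha_b=\frac{\sqrt{2(1-\epsilon)\bar D_b}}{\bar E_b},\qquad\beta_b=\frac{\sqrt{2(1-\epsilon)\bar D_b}}{\bar d_b},$$
$$T_b(y)=\frac{\beta_b}2\big(\|y_b-x_b\|^2-\bar d_b\big)-\alpha_b\langle x_b,y_b-x_b\rangle,\qquad T=\sum_b\xi_bT_b.$$
If $\bar E_b=\infty$, let $x_b$ be arbitrary and read $\alpha_b=\bar E_b\alpha_b^2=0$. These choices give
$$\bar d_b\beta_b^2/2+\bar E_b\alpha_b^2=1-\epsilon,\qquad2\alpha_b+\beta_b=\sqrt{2(1-\epsilon)/\bar D_b}.\tag{15}$$

Let $P_0=\mathcal N(x,I)$ and $\psi(u)=\ln\int e^{uT}dP_0$. The function $\psi$ does not depend on the choice of $x$. Completing the square shows that $P_u=e^{uT-\psi(u)}P_0$ is the product of the laws $\mathcal N(a_b(u)x_b,\Sigma_b(u)I)$, where
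$$\Sigma_b(u)=(1-\beta_b\xi_bu)^{-1},\qquad a_b(u)=1-\alpha_b\xi_bu\,\Sigma_b(u).$$
By (14) and (15),
$$\ln\frac{\Sigma_b(u)}{a_b(u)^2}=(1+O(\epsilon))\sqrt{2/D_b}\;\xi_bu\qquad(|u|\le W).\tag{16}$$
For a signed measure $\nu$ on $\mathbb R$, define
$$\nu^\circ(du)=\mathbf 1_{\{|u|\le W\}}e^{\psi(u)-u^2/2}\nu(du),\qquad P_\nu=\int P_u\,\nu^\circ(du).$$

**Lemma 2.** *(i) For $|u|\le W$, we have $e^{-\epsilon u^2}\le e^{\psi(u)-u^2/2}\le e^{-\epsilon u^2/4}$.*

*(ii) Under $P_0$, each of $T,T_1,\dots,T_B$ has a density between $(1-o(1))e^{-\epsilon t^2}\varphi(t)$ and $(1+o(1))\varphi(t)$, uniformly for $|t|\le W$.*

*(iii) If $\|\nu\|\le e^{h^2}$, then $P_{|\nu|}(|T|>W/2)$ is negligible. Uniformly on $\{|T|\le W/2\}$,*
$$\frac{dP_\nu}{dP_0}=\frac{(\nu*\varphi)(T)+\mathrm{negl}}{\varphi(T)}.$$
*Consequently, $\|P_\nu\|\le(1+o(1))\|\nu*\varphi\|+\mathrm{negl}$.*

In both applications we take $\xi_b=\sqrt{D_b/2}\,(\ln\rho_b)_+/\Delta$.

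### B. Upper Bounds on $\mathcal E^+$

The choice $V=0$ gives $\mathcal E^+\le1$, which settles all the upper bounds when $\lambda>1$. If $\Delta=0$, adding noise reproduces the reference observation exactly, so $\mathcal E^+\le\ln n/\sqrt n$. We may therefore assume $0<\lambda\le1$.

Set $h=\sqrt{\ln n}-(\ln n)^{-1/4}$. Then
$$h^ae^{h^2/2}\ln n/\sqrt n\to0\quad\text{for every fixed }a.\tag{17}$$
Take $\bar E_b=E_b$ and $\bar d_b=d_b+1$. Append one coordinate to each band of the echo so that its energy is exactly $E_b$ when $E_b<\infty$. These coordinates are used only in the analysis. By (16), there is $\Delta'=(1+C\epsilon)\Delta$ such that $\Sigma_b(u)\ge a_b(u)^2\rho_b$ for every $b$ and all $u\in[\Delta',W]$.

Let $m$ be a signed measure on $[\Delta',\infty)$ with $1+\|m\|\le e^{h^2}$. Draw $u$ from $|m^\circ|/\|m^\circ\|$ and set
$$a_b=a_b(u),\qquad v_b=\Sigma_b(u)-a_b(u)^2\rho_b,\qquad V=\|m^\circ\|\frac{dm^\circ}{d|m^\circ|}(u).$$
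If $m^\circ=0$, use $V=0$. The $V$-weighted law of $X'$ is the marginal of $P_m$ on the original coordinates. Since $P_{\delta_0}=P_0$, Lemma 2 gives
$$\mathcal E^+\le(1+o(1))\|\varphi-m*\varphi\|+\|m\|\frac{\ln n}{\sqrt n}+\mathrm{negl}.\tag{18}$$

For (a), let $\kappa_0$ be the restriction of $\kappa$ to $[0,\Delta')$, and choose
$$m=\kappa^{-1}*(\kappa-\kappa_0)=\delta_0-\kappa^{-1}*\kappa_0.$$
The first expression shows that $m$ is supported on $[\Delta',\infty)$. Write $r'=r(\Delta'/h)$. Lemma 1(i) gives
$$\|\kappa_0\|\le\inf_{p\ge0}Ch^3e^{ph\Delta'-h^2\Lambda(p)}=Ch^3e^{-h^2r'}.$$
By Lemma 1(ii) and $r'\le1/2$, we obtain $\|\varphi-m*\varphi\|\le Ch^7e^{-h^2r'}$ and $\|m\|\le Ch^6e^{h^2/2-h^2r'}$. Since $r'=r(\lambda)+o(1)$, the bound follows from (17) and (18).

For (c), assume $s\to s_0\in[-\infty,\infty]$. Here $\Delta'-t_*=-s+o(1)$. Given $\eta>0$, choose $f\in C_c^\infty$ supported in $(-s_0,\infty)$ with $\|\varphi-f\|\le Q(s_0)+\eta$. The measure $m=(\kappa^{-1}*f)(\cdot-t_*)$ is eventually supported on $[\Delta',\infty)$. By Lemma 1, $\|m\|\le Ch^3e^{h^2/2}$ and $m*\varphi\to f$ in $L^1$. Thus $\limsup\mathcal E^+\le Q(s_0)+\eta$, and we let $\eta\to0$.

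### C. Lower Bounds on $\mathcal E^-$

Taking $X=0$ and $\mathbb EY=(n\ln n)^{-1/2}$ gives $\mathcal E^-\ge n^{-1/2-o(1)}$. This settles the case $\lambda\to0$.

Otherwise, set $h=\sqrt{\ln n}+(\ln n)^{-1/4}$, so that
$$h^ae^{-h^2}=o\big(1/(n\ln n)\big)\quad\text{for every fixed }a.\tag{19}$$
We discard bands with $\rho_b\le1$ by setting $X_b=0$ there. Lowering a noise ratio can only decrease $\mathcal E^-$, so we may also assume $\Delta\le h$.

*1) Realizing $P_u$ by an admissible echo.* Take $\bar d_b=d_b$ and $\bar E_b=\min\{(1-\epsilon)E_b,d_b^2\}$. Then $\bar D_b=(1+O(\epsilon))D_b$. Considering the cases $E_b\le d_b$ and $E_b>d_b$ gives $\bar E_b\le9D_b^2$.

Put $\Sigma_b^0=1+\beta_bW$. For $|u|\le W$, define
$$X_b=\sqrt{\Sigma_b^0}\,a_b(u)x_b+\sqrt{\Sigma_b^0\Sigma_b(u)-1}\;Z'_b.\tag{20}$$
From now on, divide all observations in band $b$ by $\sqrt{\Sigma_b^0}$. The reference observation $y$ then has law $P_u$. The sensed observation $y'$ has the law of $y$ plus independent Gaussian noise of variance
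$$v_b=(\rho_b-1)/\Sigma_b^0=(1+O(\epsilon))\sqrt{2/D_b}\,\xi_b\Delta.$$

Except with negligible probability, $\|Z'_b\|^2\le4d_b$. On this event, the second term of (20) has energy $O(\beta_bd_bW)=O(\epsilon^4D_b)$. For finite $E_b$, it follows that
$$\|X_b\|\le\big(\sqrt{1-\epsilon}+O(\epsilon^2)\big)\sqrt{E_b}\le\sqrt{E_b}.$$
We replace $X$ by zero on the exceptional event. This changes both quantities in (7) negligibly, because they are the suprema over $|g|\le1$ of $\mathbb E[Yg]$ and $\mathbb E[2Yg-g^2]$. We can therefore analyze (20) without this replacement.

*2) Two facts about information densities.* Fix a band, omit its index from $x,y,d,\bar E$, and put $\gamma=\bar E/d$. Let $\Gamma_v$ be the density of $\mathcal N(0,(1+\gamma+v)I)$. Let $\iota_v(x,y)$ be the logarithm of the ratio of the density of $\mathcal N(x,(1+v)I)$ to $\Gamma_v$. For $y=x+\sqrt{1+v}\,z$,
$$\iota_v(x,y)=I_v-\frac{\gamma(\|z\|^2-d)}{2(1+\gamma+v)}+\frac{\sqrt{1+v}\,\langle x,z\rangle}{1+\gamma+v},\qquad I_v=\frac d2\ln\Big(1+\frac\gamma{1+v}\Big).\tag{21}$$
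Since $\beta_b/\alpha_b=\gamma$, we have
$$\iota_0=I_0-T_b/\varsigma_b,\qquad\varsigma_b=\alpha_b+\beta_b\asymp D_b^{-1/2}.\tag{22}$$
Put $\Theta_b=\epsilon h/\varsigma_b$. By (14), $\Theta_b\ge\max\{W^2/\epsilon^2,D_b^{2/5}\}/C$. Hence $D_b^2e^{W^2-\Theta_b}$ is negligible.

The first fact is that, for $\bar x$ uniform on the sphere of energy $\bar E$,
$$\mathbb Ee^{\iota_0(\bar x,y)}\le CD_b^2\quad\text{for every }y.\tag{23}$$
To see this, let $p_U(y)$ be the density of a uniform point of energy $U$ plus standard noise. Up to a factor depending only on $y$, the function $e^{U/2}p_U(y)$ is an average of $\cosh(\sqrt U\langle\vartheta,y\rangle)$ over unit vectors $\vartheta$. It is therefore nondecreasing in $U$. Also, $\Gamma_0=\mathbb Ep_U$ for $U\sim\gamma\chi_d^2$. The $\chi^2_d$ density is at least $1/(C\sqrt d)$ on $[d,d+\sqrt d]$, so
$$\Gamma_0\ge e^{-1}p_{\bar E}\Pr(\bar E\le U\le\bar E+2)\ge p_{\bar E}\min\{1,\sqrt d/\bar E\}/C.$$
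This proves (23), because $\bar E\le9D_b^2$.

The second fact is that, when $y\sim P_0$, there is a constant $C_1$ such that
$$\varsigma_b\big(\iota_0(x,y)-\iota_{v_b}(x,y')\big)\ge\xi_b\Delta-C_1\epsilon h,\tag{24}$$
except with probability $2e^{-W^2/(C\epsilon)}$. The left-hand side has mean
$$\varsigma_b(I_0-I_{v_b})=(1+O(v_b))\alpha_b\bar Ev_b/2=(1+O(\epsilon))\xi_b\Delta.$$
The coefficients in (21) for $v=0$ and $v=v_b$ agree up to factors $1+O(v_b)$. The two standardized noise vectors have coordinatewise correlation $(1+v_b)^{-1/2}$. Thus the left-hand side is a quadratic polynomial in standard Gaussians with variance $O(v_b)=O(h/\sqrt D)$, and its quadratic part has operator norm $O(D^{-1/2})$.

For such a polynomial with variance $v$ and operator norm $a$, Bernstein's inequality bounds the probability of a deviation $t$ by $2\exp(-\min\{t^2/v,t/a\}/C)$. Taking $t=\epsilon h$ and using $\epsilon^2h\sqrt D\ge W^2/\epsilon$ proves (24).

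*3) The distribution.* Fix $\eta\in(0,1)$ and a smooth probability density $f$ supported in $[0,\eta]$. Define the densities
$$\nu=(\omega*f)(\cdot+t_*),\qquad\bar\nu=|\nu|+h^{-4}\mathbf 1_{[-W,W]}.$$
By Lemmas 1 and 2, $\nu\to f$ in $L^1$ and $\mathcal Z:=\|\bar\nu^\circ\|\to1$. Moreover, uniformly in $t$,
$$(\nu*\varphi)(t)=(\kappa*f)(t+t_*)+O(h^4e^{-h^2/2}).\tag{25}$$
The first term vanishes for $t\le-t_*$, whereas $\bar\nu*\varphi\ge h^{-4}/2$ on $[-W/2,W/2]$. Lemma 2(iii) gives
$$|dP_\nu/dP_{\bar\nu}|\le Ch^8e^{-h^2/2}\quad\text{on }\{-W/2\le T\le-t_*\}.\tag{26}$$

Let $A=0$ if $B=1$, and $A=\sqrt h$ otherwise. Set
$$\tau=\Delta-t_*-\sqrt B\big(A+(C_1+2)\epsilon h\big),\qquad\tau_b=\xi_b\tau+A.$$
In band $b$, draw $M_b=\lfloor\exp(I_0-\tau_b/\varsigma_b-\Theta_b)\rfloor$ independent codewords uniformly from the sphere of energy $\bar E_b$. The exponent tends to infinity, since $I_0\ge D_b/C$ and the other terms are $O(h\sqrt{D_b})$. Give each of the $M=\prod_bM_b$ index tuples $J$ an independent uniform sign $S_J$.

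For fixed codebooks and signs, generate a sample as follows. Draw $J$ uniformly and $u$ from $\bar\nu^\circ/\mathcal Z$. Generate $X$ by (20), using the codewords indexed by $J$. Conditionally independently, draw $Y\in\{\pm1\}$ with mean $S_J\nu(u)/\bar\nu(u)$.

Let $p_J$ and $\phi_J$ be the densities of $P_{\bar\nu}$ and $P_\nu$ for these codewords, so that $|\phi_J|\le p_J$. Let a prime denote convolution with the additional noise. The two quantities in (7) are
$$\mathsf U=\frac1{M\mathcal Z}\int\Big|\sum_JS_J\phi_J\Big|,\qquad\mathsf V=\frac1{M\mathcal Z}\int\frac{(\sum_JS_J\phi'_J)^2}{\sum_Jp'_J}.$$

*4) Bound on $\mathsf U$.* Let $\mathcal A_J$ consist of the observations for which, in every band $b$, the codeword $J_b$ is the only one with $T_b\le\tau_b$. These sets are disjoint. Test against the function equal to $S_J\operatorname{sgn}\phi_J$ on $\mathcal A_J$ and zero elsewhere. Averaging over the signs removes the cross terms and gives
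$$\mathbb E_S\mathsf U\ge\frac1{M\mathcal Z}\sum_J\int_{\mathcal A_J}|\phi_J|.$$
For any fixed observation, (22), (23), and Markov's inequality show that some other codeword in band $b$ passes the test with probability at most $CD_b^2e^{-\Theta_b}$. Averaging over the codebooks therefore gives
$$\mathbb E\mathsf U\ge(1-o(1))\,|P_\nu|\big(T_b\le\tau_b\text{ for all }b\big).$$

Write $(T_1,\dots,T_B)=T\xi+g$ with $g\perp\xi$. The last event contains $\{-h\le T\le\tau,\ \|g\|\le A\}$. The $T_b$ are independent under $P_0$, so Lemma 2(ii) bounds their joint density from below. Integrating out $g$ contributes a factor $1-o(1)$, and Lemma 2(iii) yields
$$\mathbb E\mathsf U\ge(1-o(1))\int_{-h}^\tau e^{-\epsilon t^2}|(\nu*\varphi)(t)|\,dt-\mathrm{negl}.\tag{27}$$

*5) Bound on $\mathsf V$.* If $T>-t_*$, then some band satisfies
$$T_b+\xi_b\Delta>\tau_b+(C_1+2)\epsilon h.$$
Otherwise, multiplying the reverse inequalities by $\xi_b$ and summing would give $T\le-t_*$. If (24) also holds in that band, then (22) implies
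$$e^{\iota_{v_b}(x_b,y'_b)}\le2M_be^{-\Theta_b}.\tag{28}$$

Split the convolution integral defining $\phi'_J$ into $B+2$ pieces according to the pair $(y,y')$. Each piece is bounded in absolute value by $p'_J$. By Cauchy–Schwarz, $\mathsf V$ is at most $B+2$ times the sum of their separate contributions.

- The first piece is the region $-W/2\le T\le-t_*$. By (26), its contribution is at most $Ch^{16}e^{-h^2}$.

- For each $b$, let $\phi'_{J,b}$ be the piece where $-t_*<T\le W/2$ and $b$ is the first band satisfying (28). On $\{|T|\le W/2\}$ we have $dP_{\bar\nu}/dP_0\le\|\bar\nu\|e^{T^2/2}\le e^{W^2}$. Hence
$$|\phi'_{J,b}|\le2M_be^{W^2-\Theta_b}\Gamma_{J,b}.$$
Here $\Gamma_{J,b}$ is the product of $\Gamma_{v_b}$ in band $b$ and the densities $\mathcal N(x_{b'},(1+v_{b'})I)$ in the other bands. It is a probability density that does not depend on $J_b$. Averaging over the signs bounds the contribution by
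$$\frac{2M_be^{W^2-\Theta_b}}{M\mathcal Z}\sum_{(J_{b'})_{b'\ne b}}\int\Gamma_{J,b}\frac{\sum_{J_b}p'_J}{\sum_{J'}p'_{J'}}\le\frac{2e^{W^2-\Theta_b}}{\mathcal Z},$$
which is negligible.

- On the remaining piece, either $|T|>W/2$, or $|T|\le W/2$ and (24) fails in some band. Its mass is negligible by Lemma 2(iii), the probability bound for (24), and the density bound $e^{W^2}$. Its contribution is at most this mass divided by $\mathcal Z$.

Thus $\mathsf V\le Ch^{16}e^{-h^2}+\mathsf V_1$, where $\mathsf V_1\ge0$ has negligible mean. By Markov's inequality and (19), $\mathsf V\le1/(n\ln n)$ except with negligible probability. Since $\mathsf U\le1$, some choice of codebooks and signs is feasible in (7) and has $\mathsf U\ge\mathbb E\mathsf U-\mathrm{negl}$. Therefore the right-hand side of (27) is a lower bound on $\mathcal E^-$.

*6) Evaluation of (27).* We have $\nu*\varphi\to f*\varphi$ in $L^1$. In case (b), $\tau\to\infty$, so $\mathcal E^-\to1$. In case (c) with $B=1$, we have $\tau=-s+o(1)$. Hence $\mathcal E^-\ge Q(s+\eta)-o(1)$, and we let $\eta\to0$.

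For (a), assume $\lambda\to\lambda_0>0$. Fix $0<\lambda_1<\min\{\lambda_0,2/\pi\}$ and choose $p_1$ with $\Lambda'(p_1)=\lambda_1$. For small $\eta'>0$, put $\mathcal I=[(\lambda_1-\eta')h,(\lambda_1+\eta')h]$. Lemma 1(i) gives
$$\int e^{-p_1ht}(\kappa*f)(t)\,dt\ge e^{-h^2\Lambda(p_1)-p_1h}.$$
Applied at $p_1\pm x$, it also bounds the parts of this integral to the left and right of $\mathcal I$, respectively, by
$$Ch^3\exp\big(-h^2[\Lambda(p_1\pm x)\mp x\lambda_1+x\eta']\big).$$
For small fixed $x>0$, both brackets exceed $\Lambda(p_1)$. Consequently,
$$\int_{\mathcal I}|\kappa*f|\ge\exp\big(-h^2[r(\lambda_1)+p_1\eta'+o(1)]\big).$$
Choose $\eta'$ small enough that $r(\lambda_1)+p_1\eta'<1/2$ and, eventually, $\mathcal I-t_*\subset[-h,\tau]$. The error in (25) is then of smaller order, and the weight in (27) is $e^{-o(h^2)}$. Letting $\eta'\to0$ and then $\lambda_1\uparrow\min\{\lambda_0,2/\pi\}$ proves (a). ∎

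### D. Proof of Lemma 1

Cauchy–Schwarz and Plancherel's theorem give
$$\|g\|\le C(\|\hat g\|_2+\|\hat g'\|_2).\tag{29}$$
For $g\in L^1$, let $\exp_*g=\delta_0+\sum_{j\ge1}g^{*j}/j!$, whose transform is $e^{\hat g}$. If $\operatorname{Re}\hat g\le S$ with $S\ge0$, applying (29) to $e^{\hat g}-1$ gives
$$\|\exp_*g\|\le1+Ce^S\|(1+|t|)g\|_2.\tag{30}$$

Let $\zeta(t)=0$ for $t\le0$, and for $t>0$ let
$$\zeta(t)=\frac1\pi\int_0^h(h^2-y^2)\cos(yt)\,dy=\frac{2(\sin ht-ht\cos ht)}{\pi t^3}.$$
Then $|\zeta(t)|\le C\min\{h^3,h/t^2\}$, so $\zeta\in L^1$ and $\|(1+|t|)\zeta\|_2\le Ch^3$. For $\operatorname{Re}z>0$, its Laplace transform is
$$\mathcal L(z)=\frac1{2\pi}\int_{-h}^h\frac{h^2-y^2}{z-iy}\,dy.$$
Direct integration gives $\mathcal L(ph)=h^2(1/2-\Lambda(p))$. The real part of $\mathcal L$ is the Poisson integral of the even unimodal function $(h^2-y^2)_+/2$. Therefore $0\le\operatorname{Re}\mathcal L(ph+iy)\le\mathcal L(ph)$. On the imaginary axis,
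$$\hat\zeta(y)=\tfrac12(h^2-y^2)_+-it_*y+i\chi(y),\qquad\chi(0)=0,\qquad\chi'(y)=\frac y\pi\ln\Big|\frac{h+y}{h-y}\Big|.$$

Write $\check\zeta(t)=\zeta(-t)$ and define
$$\kappa=e^{-h^2/2}\exp_*\zeta,\qquad\kappa^{-1}=e^{h^2/2}\exp_*(-\zeta),\qquad\omega=\exp_*\big((\zeta-\check\zeta)/2\big).$$
Since $e^{-pht}\kappa=e^{-h^2/2}\exp_*(e^{-pht}\zeta)$, part (i) follows from (30) with $S=\mathcal L(ph)$. Taking $S=0$ gives the bound on $\|\kappa^{-1}\|$ and also $\|\omega\|\le Ch^3$.

Let $H(y)=e^{-(y^2-h^2)_+/2}$. By (29), it is the transform of a function of norm at most $Ch$. The identities
$$\widehat{\kappa^{-1}*\varphi}=\overline{\hat\omega}\,H,\qquad\widehat{\omega*\varphi}-\hat\kappa=e^{-h^2/2}\hat\omega\,(H-1)$$
prove the rest of (ii).

The two functions in (iii) have transforms $e^{i\chi}\hat f$ and $e^{-i\chi}H\hat f$. Outside $h/2\le|y|\le2h$, we have $|\chi'(y)|\le Cy^2/h$. On that set, $\int(\chi')^2\le Ch^3$. Also, $H=1$ on $[-h,h]$ and $|H'(y)|\le|y|$. Since $\hat f$ and $\hat f'$ decay faster than every power, both transforms converge to $\hat f$ in $L^2$, together with their derivatives. Inequality (29) proves (iii). ∎

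### E. Proof of Lemma 2

Gaussian integration gives $\psi(u)=\sum_b\psi_b(\xi_bu)$, where
$$\psi_b(u)=-\frac{\bar d_b}2\big[\ln(1-\beta_bu)+\beta_bu\big]+\frac{\bar E_b\alpha_b^2u^2}{2(1-\beta_bu)}.$$
Thus $\psi(0)=\psi'(0)=0$. By (14) and (15),
$$\psi''(z)=(1-\epsilon)(1+O(\epsilon^4))\quad\text{for complex }|z|\le3W.\tag{31}$$
This proves (i).

For (ii), it suffices to treat $T$, since $\xi$ may be a coordinate vector. Given $|t|\le W$, choose $|u|\le2W$ with $\psi'(u)=t$. The density of $T$ at $t$ under $P_0$ equals $e^{\psi(u)-ut}$ times its density at its mean under $P_u$. By (31),
$$-(1/2+\epsilon)t^2\le\psi(u)-ut\le-t^2/2.$$
It remains to show that the density at the mean tends uniformly to $(2\pi)^{-1/2}$.

By (31), the centered characteristic function under $P_u$ tends to $e^{-y^2/2}$ for each $y$, uniformly in $u$. Under $P_u$, the variable $T_b$ is a constant plus $\frac\beta2\|Z\|^2+\langle a,Z\rangle$, with $\beta\to0$ and $\bar d_b\beta^2/2+\|a\|^2\to1$. The modulus of its characteristic function is
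$$(1+\beta^2y^2)^{-\bar d_b/4}\exp\Big(-\frac{\|a\|^2y^2}{2(1+\beta^2y^2)}\Big).$$
This is at most $e^{-y^2/5}$ for $|\beta y|\le1$, and at most $2e^{-1/(5\beta^2)}/(\beta y)^2$ otherwise. Hence it is at most $C/(1+y^2)$. The bands are independent and some $\xi_b\ge B^{-1/2}$, so a bound of the same form holds for $T$. Fourier inversion and dominated convergence prove (ii).

For (iii), the definition of $P_\nu$ gives
$$\frac{dP_\nu}{dP_0}=\int_{|u|\le W}e^{uT-u^2/2}\nu(du)=\frac1{\varphi(T)}\int_{|u|\le W}\varphi(T-u)\,\nu(du).$$
When $|T|\le W/2$, extending the last integral to $\mathbb R$ changes it by at most $e^{h^2}\varphi(W/2)$, which is negligible.

For $W/4<|u|\le W$, the weight in (i) is at most $e^{-h^2/(64\epsilon)}$. For $|u|\le W/4$, the Chernoff bound and (31) give $P_u(|T|>W/2)\le2e^{-W^2/40}$. Thus $P_{|\nu|}(|T|>W/2)$ is negligible. Integrating the density ratio and using (ii) and $W\le h^3$ proves the final assertion. ∎

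## Appendix B: Proof of Theorems 1 and 2

Let $\mathcal E_k^\pm$ be the quantities (6) and (7) for UAV $k$. We prove
$$\frac{1-o(1)}{2\mu}\Big(\frac1K\sum_k\sigma_k\mathcal E_k^-\Big)^2\le G^*\le\frac1{2\mu}\Big(\frac1K\sum_k\sigma_k\big(\mathcal E_k^++2n_k^{-1/2}\big)\Big)^2+\frac{\bar\sigma^2}{2\mu n_{\min}}.\tag{32}$$
Equation (10) then follows from Proposition 1(a) and $r\le1/2$. Equation (11) follows from parts (a) and (b), and Theorem 2 follows from part (c).

### A. Upper Bound

Consider one stage of the scheme in Section V-C, and condition on its starting model. The number of successful rounds of UAV $k$ is binomial, with mean at least $Nq_k/(2N_0)\ge(\ln n_k)^2/C$. By the Chernoff bound, the UAV has fewer than $n_k/(4N_0)$ samples with probability at most $1/n_k$. In that case its gradient error is at most $\sigma_k$.

Otherwise, given the sample count, the bias of $\mathbf g_k$ is at most $\sigma_k$ times the bias of the converter. Its variance is at most
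$$4N_0\sigma_k^2\|V\|_\infty^2/n_k\le\sigma_k^2\|V\|_\infty^2(\ln n_k)^2/n_k.$$
The overall root mean square error of $\mathbf g_k$ is therefore at most $\sigma_k(\mathcal E_k^++2n_k^{-1/2})$. By Minkowski's inequality, the average of these bounds controls the root mean square of the aggregated error $\mathbf e$.

Smoothness gives
$$F\big(\mathbf w-(\nabla F(\mathbf w)+\mathbf e)/L\big)\le F(\mathbf w)-\frac{\|\nabla F(\mathbf w)\|^2}{2L}+\frac{\|\mathbf e\|^2}{2L}.$$
Strong convexity gives $\|\nabla F\|^2\ge2\mu(F-\min F)$. Each stage thus multiplies the expected gap by at most $1-\mu/L$ and adds $\mathbb E\|\mathbf e\|^2/(2L)$. The initial gap is at most $\bar\sigma^2/(2\mu)$, and $(1-\mu/L)^{N_0}\le1/n_{\min}$. Summing the geometric series proves the upper bound.

### B. Lower Bound

For each $k$, choose a law that is feasible in (7) and has value $c_k\ge(1-1/n_k)\mathcal E_k^-$. Let $g_k(x)=\operatorname{sgn}\mathbb E[Y\mid X+Z=x]$. For a scalar model, take
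$$R(w)=\mu w^2/2,\qquad\ell_k(w;x,y)=-\sigma_kw\,y\,g_k(x).$$
Compare these laws with those obtained by reversing every label. Both instances satisfy Assumptions 1 and 2 and have the same losses. With $\bar c=\frac1K\sum_k\sigma_kc_k$, their optimality gaps are $\frac\mu2(w\mp\bar c/\mu)^2$. The sum of the two gaps is at least $\bar c^2/\mu$ for every $w$.

For one sample of UAV $k$, the Hellinger affinity between the instances is
$$\mathbb E\sqrt{1-(\mathbb E[Y\mid\tilde X])^2}\ge1-\frac1{n_k\ln n_k}.$$
Affinities multiply given the sensing outcomes, and these outcomes have the same law in both instances. The affinity of the complete data is therefore at least $1-\sum_k1/\ln n_k\to1$. Hence the two laws of any scheme's output overlap with mass $1-o(1)$. The sum of its expected gaps is at least $(1-o(1))\bar c^2/\mu$, and one of them is at least half this amount. This proves (32). ∎

## References

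[1] Y. Tang, G. Zhu, W. Xu, M. H. Cheung, T.-M. Lok, and S. Cui, "Integrated sensing, computation, and communication for UAV-assisted federated edge learning," arXiv:2306.02990, 2023.

[2] P. Liu *et al.*, "Toward ambient intelligence: Federated edge learning with task-oriented sensing, computation, and communication integration," *IEEE J. Sel. Topics Signal Process.*, vol. 17, 2023.

[3] L. Jiang, K. Meng, M. Temiz, and C. Masouros, "ISAC for AI: A trade-off framework across data acquisition and transfer in federated learning," arXiv:2605.11915, 2026.

[4] K. Liu, Y. Che, S. Luo, and J. Tang, "Joint trajectory, sensing, and computation co-design for UAV-assisted federated edge vision," arXiv:2611.00790, 2026.

[5] M. Karbalayghareh, D. J. Love, and C. G. Brinton, "Distributed edge learning under imperfect data sensing," arXiv:2607.18649, 2026.

[6] J. Fan, "On the optimal rates of convergence for nonparametric deconvolution problems," *Ann. Statist.*, vol. 19, 1991.

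[7] R. J. Carroll, A. Delaigle, and P. Hall, "Nonparametric prediction in measurement error models," *J. Amer. Statist. Assoc.*, vol. 104, 2009.

[8] G. Daras, Y. Cherapanamjeri, and C. Daskalakis, "How much is a noisy image worth? Data scaling laws for ambient diffusion," arXiv:2411.02780, 2024.

[9] J. R. Cook and L. A. Stefanski, "Simulation-extrapolation estimation in parametric measurement error models," *J. Amer. Statist. Assoc.*, vol. 89, 1994.

[10] D. L. Donoho and R. C. Liu, "Geometrizing rates of convergence, II," *Ann. Statist.*, vol. 19, 1991.

[11] Y. Polyanskiy, A. T. Suresh, and Y. Wu, "Sample complexity of population recovery," in *Proc. Conf. Learning Theory*, 2017.

[12] N. Wiener, *Extrapolation, Interpolation, and Smoothing of Stationary Time Series*. MIT Press, 1949.

[13] A. D. Wyner, "The wire-tap channel," *Bell Syst. Tech. J.*, vol. 54, 1975.

[14] Y. Polyanskiy, H. V. Poor, and S. Verdú, "Channel coding rate in the finite blocklength regime," *IEEE Trans. Inf. Theory*, vol. 56, 2010.

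[15] W. Yang, R. F. Schaefer, and H. V. Poor, "Wiretap channels: Nonasymptotic fundamental limits," *IEEE Trans. Inf. Theory*, vol. 65, 2019.
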